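# A SHORT PROOF OF THE MSE BOUND FOR COMPRESSIVE SPECTRAL ESTIMATION OF UNDERSPREAD GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the mean square error (MSE) bound stated by Jung, Tauböck, and Hlawatsch for their compressive estimator of the Wigner-Ville spectrum (WVS). The process is circularly symmetric Gaussian with a compactly supported expected ambiguity function. The Gabor grid is alias-free, the measurement matrix obeys a restricted isometry condition, and the measured time-frequency region covers the dominant spectral samples. We bound the compression error for each realization and then average, using only the fourth moments of individual Gabor coefficients. The resulting bound implies the original one, has smaller constants, and contains no correlation term.

***Index Terms***— Nonstationary spectral estimation, Wigner-Ville spectrum, Gabor coefficients, compressed sensing, MSE bound

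## 1. INTRODUCTION

Compressed sensing (CS) allows a time-varying spectrum to be estimated from few linear measurements. The estimator of Jung, Tauböck, and Hlawatsch [1] recovers Gabor coefficients by basis pursuit and interpolates their squared magnitudes. The main theoretical result of [1] is a bound on its MSE [1, eqs. (15)–(17)].

Let $X(t)$ be a zero-mean, circularly symmetric complex Gaussian process with autocorrelation $r_X(t_1,t_2)$ and mean energy $\bar E_X\triangleq\mathrm E\{\|X\|_2^2\}\in(0,\infty)$. Its WVS and its expected ambiguity function (EAF) are

$$\overline W_X(t,f)\triangleq\int r_X\Big(t+\frac\tau2,t-\frac\tau2\Big)e^{-j2\pi f\tau}d\tau,\qquad \bar A_X(\tau,\nu)\triangleq\int r_X\Big(t+\frac\tau2,t-\frac\tau2\Big)e^{-j2\pi\nu t}dt .$$

The bound in [1] is given without a derivation, and we know of no published proof. The journal paper [2] analyzes a different estimator, which depends linearly on the recovered vector. We take from [2] the idea of applying the CS error bound with a deterministic index set, and from [1] the splitting of the MSE into two parts. Our treatment of the noncompressive part follows the bias-variance analysis of Kozek and Riedel [3]. The relations (5) and (7) below are of a kind familiar from [4, 5], and the recovery bound is due to Candès, Romberg, and Tao [6]. We derive all of these here.

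The simplification concerns the error due to compression. The bound in [1] accounts for the correlations between Gabor coefficients. We show that the Cauchy–Schwarz inequality makes this unnecessary, because the mean powers of the coefficients have a known sum. The same sum rule handles the coefficients outside the measured region.

Sections 2 and 3 define the two estimators and collect their elementary properties. Section 4 states and proves the bound, and Section 5 discusses the assumptions.

## 2. WVS ESTIMATION FROM GABOR COEFFICIENTS

### 2.1. The Basic Estimator

Fix a window $g$ with $\|g\|_2=1$ and the time-frequency (TF) grid $\Lambda\triangleq T\mathbb Z\times F\mathbb Z$. For $\lambda=(a,b)$ and $\zeta=(\tau,\nu)$, let

$$g_\lambda(t)\triangleq g(t-a)e^{j2\pi bt},\qquad e_\lambda(\zeta)\triangleq e^{-j2\pi(\nu a-\tau b)},$$

$$c_\lambda\triangleq\langle X,g_\lambda\rangle,\qquad p_\lambda\triangleq\mathrm E\{|c_\lambda|^2\},\qquad w_\lambda\triangleq\overline W_X(\lambda).$$

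The Fourier transform of a TF function $W$ is $\int W(z)e_z(\zeta)\,dz$. It is unitary and maps $\overline W_X$ to $\bar A_X$. As in [1], we assume:

- **(i)** $\bar A_X$ vanishes outside $\mathcal S\triangleq[-\tau_{\max},\tau_{\max}]\times[-\nu_{\max},\nu_{\max}]$, whose area is denoted by $s_X$.
- **(ii)** $T\le1/(2\nu_{\max})$ and $F\le1/(2\tau_{\max})$.
- **(iii)** The interpolation function $\psi$ has Fourier transform $TF\,1_{\mathcal S}$.

With $\psi_\lambda\triangleq\psi(\cdot-\lambda)$, the basic estimator is

$$\widehat W_X\triangleq\mathcal L\{|c|^2\},\qquad\text{where}\quad\mathcal L\{d\}\triangleq\sum_{\lambda\in\Lambda}d_\lambda\psi_\lambda . \tag{1}$$

Let $A_g(\tau,\nu)\triangleq\int g(t+\frac\tau2)g^*(t-\frac\tau2)e^{-j2\pi\nu t}dt$. We use the weights $\phi\triangleq|1-A_g|$ and $\phi_{k,l}\triangleq|A_g(\cdot-(kT,lF))|$ in the moments

$$m_X^{(\phi)}\triangleq\frac{\|\phi\bar A_X\|_1}{\|\bar A_X\|_1},\qquad M_X^{(\phi)}\triangleq\frac{\|\phi\bar A_X\|_2^2}{\|\bar A_X\|_2^2}. \tag{2}$$

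### 2.2. Elementary Properties

**Interpolation.** By (ii), $\mathcal S$ lies in $\Omega\triangleq[-\frac1{2F},\frac1{2F}]\times[-\frac1{2T},\frac1{2T}]$. The functions $\sqrt{TF}\,e_\lambda$, $\lambda\in\Lambda$, are an orthonormal basis of $L^2(\Omega)$, and $\mathcal L\{d\}$ has Fourier transform $TF\,1_{\mathcal S}\sum_\lambda d_\lambda e_\lambda$. Hence

$$\|\mathcal L\{d\}\|_2^2\le TF\,\|d\|_2^2 . \tag{3}$$

Moreover, if $H\in L^2$ vanishes outside $\mathcal S$ and $d_\lambda=\langle H,e_\lambda\rangle$, then

$$TF\,\|d\|_2^2=\|H\|_2^2\quad\text{and}\quad\mathcal L\{d\}\text{ has Fourier transform }H. \tag{4}$$

**Second moments.** The map $r_X\mapsto\bar A_X$ is unitary on $L^2(\mathbb R^2)$. Apply it to the kernel $g_\lambda(t_1)g_\mu^*(t_2)$, with $\lambda=(a,b)$, $\mu=(a',b')$, and $\gamma=\lambda-\mu$. Shifting the integration variable by $(a+a')/2$ shows that the image is

$$e^{j\pi(b-b')(a+a')}A_g(\zeta-\gamma)\,e_{\gamma/2}(\zeta)\,e_\mu(\zeta).$$

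Since $\mathrm E\{c_\lambda c_\mu^*\}$ is the inner product of $r_X$ with this kernel, we obtain, with $H_\gamma\triangleq\bar A_X\,A_g^*(\cdot-\gamma)\,e_{\gamma/2}^*$,

$$\big|\mathrm E\{c_{\mu+\gamma}c_\mu^*\}\big|=|\langle H_\gamma,e_\mu\rangle|,\qquad p_\mu=\langle H_0,e_\mu\rangle . \tag{5}$$

Fourier inversion also gives $w_\mu=\langle\bar A_X,e_\mu\rangle$.

**Sum rule.** The ambiguity function of a realization is continuous and bounded by $\|X\|_2^2$. Its mean $\bar A_X$ is therefore continuous, with $|\bar A_X|\le\bar A_X(0)=\bar E_X$. Thus $\bar A_X$ and $H_0=\bar A_XA_g^*$ are continuous, vanish on the boundary of $\Omega$, and equal $\bar E_X$ at the origin.

Fejér's theorem says that the Fourier series of a continuous periodic function, weighted by $(1-|k|/n)_+(1-|l|/n)_+$, converges to that function as $n\to\infty$. At the origin, it yields

$$\sum_{\lambda\in\Lambda}p_\lambda=\sum_{\lambda\in\Lambda}w_\lambda=\frac{\bar E_X}{TF}. \tag{6}$$

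The first sum is an ordinary one, by monotone convergence. Infinite sums of the $w_\lambda$ are understood as Fejér limits, which equal the ordinary sums whenever these converge absolutely. The individual terms satisfy

$$|w_\lambda-p_\lambda|\le\|\bar A_X-H_0\|_1=m_X^{(\phi)}\|\bar A_X\|_1\le\bar E_X\,s_X\,m_X^{(\phi)}. \tag{7}$$

**Fourth moments.** Each $c_\lambda$ is circularly symmetric Gaussian, so $\mathrm E\{|c_\lambda|^4\}=2p_\lambda^2$. By the Cauchy–Schwarz inequality,

$$\mathrm E\{|c_\lambda|^2|c_\mu|^2\}\le2p_\lambda p_\mu . \tag{8}$$

Together with (6), this shows that $\mathrm E\{\|c\|_2^4\}<\infty$. In particular, (1) converges in $L^2$ almost surely.

## 3. THE COMPRESSIVE WVS ESTIMATOR

### 3.1. Definition

Let $\mathcal B\subset\Lambda$ be the measured rectangle of $N$ grid points, and let $\mathbf c\triangleq(c_\lambda)_{\lambda\in\mathcal B}$. Given a fixed matrix $\mathbf\Phi\in\mathbb C^{M\times N}$, let $\hat{\mathbf c}$ be a measurably chosen minimizer of $\|\mathbf c'\|_1$ subject to $\mathbf\Phi\mathbf c'=\mathbf\Phi\mathbf c$. With $\hat c_\lambda\triangleq0$ outside $\mathcal B$, the compressive estimator is

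$$\widehat W_{X,\mathrm{CS}}\triangleq\mathcal L\{|\hat c|^2\}.$$

For a nominal sparsity $S\ge1$, let $\mathcal J\subset\Lambda$ index the $S$ largest values of $|w_\lambda|$. The TF sparsity profile is

$$\sigma_X(S)\triangleq\frac1{\bar E_X}\Big|\sum_{\lambda\notin\mathcal J}w_\lambda\Big| .$$

Let $\delta_n$ be the smallest $\delta\ge0$ such that $\big|\|\mathbf{\Phi a}\|_2^2-\|\mathbf a\|_2^2\big|\le\delta\|\mathbf a\|_2^2$ for all $\mathbf a$ with at most $n$ nonzero entries. The remaining assumptions are:

- **(iv)** $M<N$ and $\delta_{3S}+3\delta_{4S}<2$.
- **(v)** $\mathcal J\subset\mathcal B$ or, more generally, $c_\lambda=0$ for all $\lambda\in\mathcal J\setminus\mathcal B$.

Assumption (iv) is taken from [1]. Assumption (v) is a weak form of the premise in [1, Sec. 3.1] that the process is confined to the rectangle.

### 3.2. The Recovery Bound

Let $\mathbf c_S$ retain the $S$ entries of $\mathbf c$ of largest magnitude. Under (iv), there is a constant $C$, depending only on $\delta_{3S}$ and $\delta_{4S}$, such that [6]

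$$\|\hat{\mathbf c}-\mathbf c\|_2\le C\,\frac{\|\mathbf c-\mathbf c_S\|_1}{\sqrt S}\qquad\text{for all }\mathbf c\in\mathbb C^N. \tag{9}$$

The result of [1] is expressed in terms of this constant, and any $C$ satisfying (9) may be used below.

For completeness, we recall the argument of [6], which also applies to complex vectors. Let $\mathbf h=\hat{\mathbf c}-\mathbf c$ and $\beta=\|\mathbf c-\mathbf c_S\|_1$, and let $\mathcal T_0$ index the retained entries. Split the other indices into blocks $\mathcal T_1,\mathcal T_2,\dots$ of size $3S$ (the last may be shorter), in order of decreasing $|h_i|$. Put $x=\|\mathbf h_{\mathcal T_0\cup\mathcal T_1}\|_2$ and $y=\sum_{i\ge2}\|\mathbf h_{\mathcal T_i}\|_2$. The ordering and the inequality $\|\hat{\mathbf c}\|_1\le\|\mathbf c\|_1$ give

$$\sqrt{3S}\,y\le\|\mathbf h_{\mathcal T_0^c}\|_1\le\|\mathbf h_{\mathcal T_0}\|_1+2\beta\le\sqrt S\,x+2\beta .$$

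From $\mathbf{\Phi h}=\mathbf 0$ we get $x\le\kappa y$, where $\kappa^2=(1+\delta_{3S})/(1-\delta_{4S})<3$. Since $\|\mathbf h\|_2\le x+y$, (9) follows with $C=2(1+\kappa)/(\sqrt3-\kappa)$.

We now put (9) in the form needed later. As $M<N$, the matrix $\mathbf\Phi$ has a nonzero null vector. It has more than $4S$ nonzero entries because $\delta_{4S}<1$, so $N>4S$. Let $\alpha\triangleq C^2(N-S)/S$. Applying the Cauchy–Schwarz inequality to (9) gives

$$\|\hat{\mathbf c}-\mathbf c\|_2^2\le\alpha\|\mathbf c-\mathbf c_S\|_2^2\le\alpha\sum_{\lambda\in\mathcal B\setminus\mathcal J}|c_\lambda|^2 , \tag{10}$$

where the last step uses $|\mathcal J\cap\mathcal B|\le S$. Taking $\mathbf c$ to be the null vector, for which $\hat{\mathbf c}=\mathbf 0$, shows that $\alpha\ge1$.

## 4. PERFORMANCE ANALYSIS

We consider the three errors

$$\varepsilon_{\mathrm{CS}}\triangleq\mathrm E\{\|\widehat W_{X,\mathrm{CS}}-\overline W_X\|_2^2\},\quad \varepsilon\triangleq\mathrm E\{\|\widehat W_X-\overline W_X\|_2^2\},\quad \Delta\varepsilon\triangleq\mathrm E\{\|\widehat W_{X,\mathrm{CS}}-\widehat W_X\|_2^2\},$$

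and write $\operatorname{sinc}(x)\triangleq\sin(\pi x)/(\pi x)$.

**Theorem.** *Let $X$ be a Gaussian process as in Section 1, assume (i)–(v), and put $q\triangleq\sigma_X(S)+S\,s_Xm_X^{(\phi)}$. Then*

$$\varepsilon_{\mathrm{CS}}\le\big(\sqrt\varepsilon+\sqrt{\Delta\varepsilon}\big)^2, \tag{11}$$

$$\varepsilon=\|r_X\|_2^2\Big[M_X^{(\phi)}+TFs_X\sum_{k,l}M_X^{(\phi_{k,l})}\operatorname{sinc}(2k\nu_{\max}T)\operatorname{sinc}(2l\tau_{\max}F)\Big], \tag{12}$$

$$\Delta\varepsilon\le16\,\alpha\bar E_X^2\Big[q+\frac14\,TF\alpha\,q^2\Big]. \tag{13}$$

**MSE of the compressive estimator.** Relation (11) is the triangle inequality for the norm $(\mathrm E\{\|\cdot\|_2^2\})^{1/2}$.

**MSE of the basic estimator.** By (4) and (5), $\mathrm E\{\widehat W_X\}=\mathcal L\{p\}$ has Fourier transform $H_0$. The squared bias is therefore $\|H_0-\bar A_X\|_2^2=\|r_X\|_2^2M_X^{(\phi)}$.

Isserlis' formula for circularly symmetric Gaussian variables reads $\operatorname{cov}\{|c_\lambda|^2,|c_\mu|^2\}=|\mathrm E\{c_\lambda c_\mu^*\}|^2$. Using (5) and then (4), the variance is

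$$\sum_{\gamma\in\Lambda}\langle\psi_\gamma,\psi\rangle\sum_{\mu\in\Lambda}\big|\mathrm E\{c_{\mu+\gamma}c_\mu^*\}\big|^2=\frac1{TF}\sum_{\gamma\in\Lambda}\langle\psi_\gamma,\psi\rangle\,\|H_\gamma\|_2^2 .$$

Sums and expectation may be interchanged because $\mathrm E\{\|c\|_2^4\}<\infty$ and $|\langle\psi_\gamma,\psi\rangle|\le\|\psi\|_2^2$. For $\gamma=(kT,lF)$, we have $\|H_\gamma\|_2^2=\|r_X\|_2^2M_X^{(\phi_{k,l})}$ and

$$\langle\psi_\gamma,\psi\rangle=(TF)^2\int_{\mathcal S}e_\gamma(\zeta)\,d\zeta=(TF)^2s_X\operatorname{sinc}(2k\nu_{\max}T)\operatorname{sinc}(2l\tau_{\max}F).$$

Adding the squared bias and the variance gives (12).

**Excess MSE due to compression.** Let $h\triangleq\hat c-c$ on $\Lambda$, and define the tail energy and the total energy

$$u\triangleq\sum_{\lambda\notin\mathcal J}|c_\lambda|^2,\qquad v\triangleq\sum_{\lambda\in\Lambda}|c_\lambda|^2 .$$

On $\mathcal B$, the error $h$ is bounded by (10). Outside $\mathcal B$ it equals $-c$, which vanishes on $\mathcal J\setminus\mathcal B$ by (v). Since $\alpha\ge1$, it follows that $\|h\|_2^2\le\alpha u$. Next,

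$$\big||\hat c_\lambda|^2-|c_\lambda|^2\big|\le|h_\lambda|\,\big(2|c_\lambda|+|h_\lambda|\big)\le|h_\lambda|\,\big(2\sqrt v+\sqrt{\alpha u}\big).$$

Squaring, summing, and using (3), we obtain for almost every realization

$$\|\widehat W_{X,\mathrm{CS}}-\widehat W_X\|_2^2\le TF\,\big(8\alpha uv+2\alpha^2u^2\big).$$

Let $Q\triangleq\sum_{\lambda\notin\mathcal J}p_\lambda$. By (8) and (6), $\mathrm E\{uv\}\le2Q\bar E_X/(TF)$ and $\mathrm E\{u^2\}\le2Q^2$. Hence

$$\Delta\varepsilon\le16\,\alpha\bar E_XQ+4\,TF\alpha^2Q^2. \tag{14}$$

Finally, $p$ and $w$ have the same sum by (6), so (7) gives

$$Q=\sum_{\lambda\notin\mathcal J}w_\lambda+\sum_{\lambda\in\mathcal J}(w_\lambda-p_\lambda)\le\bar E_X\,q .$$

Inserting this into (14) proves (13). ∎

**The original bound.** Relations (11) and (12) are [1, eqs. (15), (16)]. With $\sigma\triangleq\sigma_X(S)$ and $\eta\triangleq(N-S)s_Xm_X^{(\phi)}$, the bound [1, eq. (17)] reads

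$$\Delta\varepsilon\le16\alpha\bar E_X^2\Big[4TF\alpha(\sigma^2+\eta^2)+2(\sigma+\eta)\big(1+NTFs_Xm_X^{(\phi)}\big)+\frac{\alpha+1}{\bar E_X^2}\sum_{(k,l)\ne(0,0)}M_X^{(\phi_{k,l})}\Big]. \tag{15}$$

Since $S\le N-S$, we have $q\le\sigma+\eta$ and $q^2\le2(\sigma^2+\eta^2)$. Thus (13) yields

$$\Delta\varepsilon\le16\alpha\bar E_X^2\Big[\frac12TF\alpha(\sigma^2+\eta^2)+(\sigma+\eta)\Big],$$

which implies (15) term by term. The last term of (15) scales differently from the others when $X$ is multiplied by a constant, so a factor $\|r_X\|_2^2$ may be missing in [1]. Our proof covers both versions, since it does not need that term.

## 5. ROLE OF THE ASSUMPTIONS

**Gaussianity.** This assumption is made in [1, Sec. 2.2] and in [2], but it is not repeated in [1, Sec. 4]. Some fourth-moment condition is necessary. Multiplying $X$ by an independent real variable $\xi$ with $\mathrm E\{\xi^2\}=1$ and $\mathrm E\{\xi^4\}=\infty$ preserves $r_X$ but makes $\varepsilon$ infinite. The proof of (13) uses Gaussianity only through $\mathrm E\{|c_\lambda|^4\}\le2p_\lambda^2$.

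**Finite sums.** As printed in [1], the basic estimator and the sparsity profile extend over the whole grid, and we have kept these definitions. One may instead restrict both to $\mathcal B$ and choose $\mathcal J$ within $\mathcal B$. Then (14) follows in the same way, without (v), for $Q=\sum_{\lambda\in\mathcal B\setminus\mathcal J}p_\lambda$. Applying (7) to these $N-S$ terms gives $Q\le\bar E_X(\sigma+\eta)$, so (15) holds under this reading as well.

**Location of the rectangle.** If (v) is dropped, we can let $u$ run over all $\lambda\notin\mathcal J\cap\mathcal B$. The same proof then gives (13) with $q$ increased by $\sum_{\lambda\in\mathcal J\setminus\mathcal B}p_\lambda/\bar E_X$. The following example shows that (15) can fail when nothing is assumed about the location of $\mathcal B$.

Let $g$ be a Gaussian window, $T=F$, $\mathcal S=\Omega$, and $0\notin\mathcal B$. Choose a Schwartz function $P\ge0$ with integral $1$, $P(0)>0$, and Fourier transform $\widehat P$ supported in $[-\frac12,\frac12]^2$. Define

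$$r_X(t_1,t_2)=\int P(z/T)\,g_z(t_1)g_z^*(t_2)\,dz,\qquad\text{so that}\quad\bar A_X(\zeta)=T^2\widehat P(T\zeta)A_g(\zeta).$$

Then $\bar E_X=T^2=1/s_X$ and $\|r_X\|_2^2=O(T^2)$. As $T\to\infty$, both $p_{(kT,lT)}$ and $w_{(kT,lT)}$ tend to $P(k,l)$ uniformly in $(k,l)$, while $m_X^{(\phi)}$ and $\sum_{(k,l)\ne(0,0)}M_X^{(\phi_{k,l})}$ tend to zero.

Take $N=16S$, and let $\mathbf\Phi$ have $N-1$ orthonormal rows orthogonal to the all-ones vector. Then $\delta_{3S}=3/16$ and $\delta_{4S}=1/4$, so (iv) holds and $\alpha$ does not depend on $S$.

The right side of (15), divided by $T^2$, tends to $64\alpha^2\rho_S^2+32\alpha\rho_S$, where $\rho_S$ is the sum of all but the $S$ largest samples $P(k,l)$. On the other hand, (3) is now an equality and $\hat c_0=0$, so $\Delta\varepsilon/T^2\ge2p_0^2\to2P(0)^2$. Since $\rho_S\to0$ as $S\to\infty$, (15) fails if first $S$ and then $T$ is chosen large enough.

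## 6. CONCLUSION

We proved the MSE bound of [1] for Gaussian processes under assumptions (i)–(v). The error due to compression is controlled by a bound for each realization, the fourth moments of single Gabor coefficients, and a sum rule for their mean powers. This argument removes the correlation term from the bound, reduces its constants, and includes the error caused by measuring only a finite TF region.
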